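# Weak latent dimensions in multiplex networks with unknown sharing patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent dimension of a multiplex network may be present in some layers and absent from others. We determine how weak such a dimension can be and still be recovered when the set of layers carrying it is unknown. Consider $m$ layers on $n$ nodes with Gaussian noise of level $\sigma$, where $m\log n\le n$ and the latent directions of any two layers are well conditioned. A single layer reveals only eigenvalues of order at least $\sigma\sqrt n$. We prove that for assortative dimensions shared by $s$ unknown layers, the threshold is $\sigma\sqrt{n/s}$. Above it, all the sharing sets are recovered exactly, however they overlap, and every component is estimated at its oracle rate. A polynomial-time algorithm succeeds at $\sigma\sqrt n\min(1,\sqrt m/s)$, which is optimal among low-degree polynomials. Weak disassortative dimensions raise this to $\sigma\sqrt n\min(1,\sqrt m/s)^{1/2}$, but for $m^2\le n$ they leave the statistical threshold unchanged.

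## 1 Introduction

A multiplex network records several relations, called layers, on one set of nodes. The main reason to analyze the layers together is that structure too faint to see in one layer may be visible in many. The MultiNeSS model of MacDonald, Levina and Zhu (2022) gives each node some latent coordinates common to all layers and some specific to one layer. Its authors propose three extensions: dimensions shared by groups learned from the data, by time windows, and along a tree. In each of these, the layers to be pooled must themselves be found.

Existing guarantees for this model assume that the sharing sets are known and that every dimension is visible in a single layer. MacDonald et al. (2022) obtain oracle rates for eigenvalues of order $n^\tau$ with $\tau>1/2$, nearly orthogonal latent spaces, and $m=o(\sqrt n)$. Tian, Sun and He (2024) remove the near orthogonality and treat general edge distributions, with eigenvalues of order $n$. Kagan et al. (2025) add known groups and list unknown groups as future work.

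Outside networks, arbitrary sharing sets are fitted by Gaynanova and Li (2019), Lock et al. (2022) and Grabski et al. (2023). We know of no guarantee for these methods below the noise level of one matrix. Pooling of weak signals has been analyzed when one subspace or partition underlies all the matrices (Lyu and Xia, 2023; Lei et al., 2024; Baharav et al., 2025; Agterberg, 2026). In particular, Lyu and Xia find the computational threshold $\sigma\sqrt n\,m^{-1/4}$ for one low-rank matrix observed with random signs.

We treat many weak and strong dimensions at once, each with its own unknown set of layers. Up to constants, the eigenvalue required of a dimension shared by $s$ layers is as follows.

| Weak dimensions | Any method | Polynomial time |
|---|---|---|
| Assortative | $\sigma\sqrt{n/s}$ | $\sigma\sqrt n\,\min(1,\sqrt m/s)$ |
| Either sign | $\sigma\sqrt{n/s}$, for $m^2\le n$ | $\sigma\sqrt n\,\min(1,\sqrt m/s)^{1/2}$ |

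The lower bounds for any method are unconditional. Those in the last column hold for low-degree polynomials, a standard proxy for efficient algorithms. In this sense, efficient pooling over an unknown set begins to help when the set has about $\sqrt m$ layers. For assortative dimensions shared over time windows, we show that there is no computational gap.

To see the difficulty, consider a trade network in which a faint regional effect acts on an unknown group of commodities. Each commodity also has strong effects of its own, correlated with the faint one. Averaging the layers mixes all these effects. Subtracting estimates of the strong effects leaves errors of order $\sigma\sqrt n$ that need not average out, and Yang and Ma (2025) exhibit a related error floor. We instead use a Schur complement to *cap* the strong effects. The capped layer has an unbiased estimator and still dominates every weak direction in the semidefinite order, so capped layers can be added without cancellation.

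## 2 A model with partially shared structure

### 2.1 Multiplex networks with unknown sharing sets

We observe symmetric $n\times n$ matrices
$$
A_k=P_k+\sigma E_k,\qquad P_k=\sum_{S\in\mathcal S:\,k\in S}F_S\qquad(k=1,\dots,m).
$$
The *sharing pattern* $\mathcal S$ is an unknown family of nonempty subsets of $[m]=\{1,\dots,m\}$. Each $F_S$ is symmetric, of unknown rank $d_S\ge1$.

The $E_k$ are independent GOE matrices: their entries on and above the diagonal are independent centered Gaussians, with variance 2 on the diagonal and 1 elsewhere. A model with diagonal variance 1 reduces to this one by adding noise.

Write the eigendecompositions as
$$
F_S=\sum_{j:\,S_j=S}\gamma_jx_jx_j^\top ,\qquad \|x_j\|=1,\quad\gamma_j\ne0 .
$$
Each $j$ is a latent dimension, present in the layers $S_j$, with node coordinates $|\gamma_j|^{1/2}x_j$. It is *assortative* if $\gamma_j>0$ and *disassortative* otherwise.

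**Example 1 (Groups and trees).** MultiNeSS has $\mathcal S=\{[m],\{1\},\dots,\{m\}\}$. Groups add the blocks of a partition. A tree on the layers adds the set of leaves below each vertex.

**Example 2 (Dynamic networks).** The layers are time points and each $S$ is an interval. The intervals may overlap, and the network may change at every step.

### 2.2 Identifiability

We use a quantitative form of the pairwise linear independence condition of MacDonald et al. (2022), imposed on all pairs of layers.

**Assumption 1.** Each layer has at most $d$ latent dimensions. For all $k,l$, the matrix with columns $\{x_j:S_j\cap\{k,l\}\ne\emptyset\}$ has full column rank and smallest singular value at least $1/\kappa$, where $\kappa\ge1$.

This allows correlations of constant size. It also allows linear dependence among the directions of three or more layers.

**Proposition 1.** Under Assumption 1,
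$$
2P_l(P_k+P_l)^+P_k=\sum_{S\ni k,l}F_S, \tag{1}
$$
and $P_1,\dots,P_m$ determine $\mathcal S$ and every $F_S$.

The left side of (1) is twice the parallel sum of Anderson and Duffin (1969). Mitra (1986) studies the related matrix order, and Tian et al. (2024, Proposition 2) give another two-layer formula for the shared part. All proofs are in the Appendix.

## 3 Fitting the model

The estimator first finds, for each layer, a small subspace $H_k$ that roughly contains its latent directions. This is where weak signals are pooled. It then reads off the pattern inside these subspaces and refits. It uses $\sigma$ and the bounds $d,\kappa$.

Throughout, $\|\cdot\|$ is the operator norm, $\Pi_H$ is the orthogonal projection onto $H$, and $\nu=n/m$. The constants $K_i$ depend only on $d,\kappa$ and are fixed in the Appendix.

### 3.1 Independent copies

Let $Z_1,\dots,Z_J$ be simulated GOE matrices with average $\bar Z$. The matrices $A_k+\sigma\sqrt J(Z_i-\bar Z)$ are independent, with mean $P_k$ and noise level $\sigma\sqrt J$. This is a standard device (Leiner et al., 2025).

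We start with eight such copies of the data. Six are used to locate the subspaces, one to find the pattern, and one to refit.

### 3.2 Locating the latent spaces

Choose $p\in\{1,2\}$ and a family $\mathcal T$ of nonempty subsets of $[m]$ that contains the singletons. These are the sets over which we pool. They need not be the true sharing sets.

The *reduction step* works in an ambient space of dimension at most $n_0$, where $n_0\ge m$. It takes subspaces $H_k$ of dimension at most $D$, where $1\le D\le n_0$. It uses five fresh copies $A_k^{(0)},\dots,A_k^{(4)}$, rescaled to noise level 1. Put $\tau=100\sqrt D$.

1. Let $G_k$ hold the orthonormal eigenvectors of $\Pi_{H_k}A_k^{(0)}\Pi_{H_k}$ whose eigenvalues exceed $\tau$ in absolute value. Let $\hat M_k$ be the diagonal matrix of these eigenvalues.

2. With $\Theta_k=\hat M_k^{-1}-\tau\hat M_k^{-2}$, set
$$
\hat R_k=A_k^{(1)}-A_k^{(1)}G_k\Theta_kG_k^\top A_k^{(2)}. \tag{2}
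$$
Define $\hat R_k'$ in the same way from copies 3 and 4. Put $\hat R_k^{[1]}=\hat R_k$ and $\hat R_k^{[2]}=\hat R_k\hat R_k'$.

3. Start from $W=\{0\}$. While there are $T\in\mathcal T$ and a unit vector $z\perp W$ with
$$
\sum_{k\in T}z^\top\hat R_k^{[p]}z>K_1\theta_T,\qquad \theta_T=n_0^{p/2}|T|^{1/2}+(n_0/\tau)^p,
$$
add $z$ to $W$.

4. Return $H_k'=W+\operatorname{col}(G_k)$.

For noiseless data with $H_k=\mathbb R^n$, formula (2) replaces each large eigenvalue, of either sign, by $+\tau$.

Apply the step once with $n_0=D=n$ and $H_k=\mathbb R^n$, and let $\mathcal A=\sum_kH_k'$. Compress the sixth copy to $\mathcal A$ and split it into $5\lceil2\nu\rceil$ copies. Restart inside $\mathcal A$ with $n_0=D=(d+1)m$ and $H_k=\mathcal A$. While $D\ge4d\nu$, apply the step, replace $H_k$ by $H_k'$, and halve $D$.

### 3.3 An exhaustive alternative

For weak dimensions of both signs, the following search can replace Section 3.2. It uses two copies $A_k^{(0)},A_k^{(1)}$, rescaled to noise level 1.

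1. Let $W$ be spanned by the $d$ leading eigenvectors, in absolute value, of every $A_k^{(0)}$.
2. While some subspace $Z\perp W$ with $\dim Z\le dm$ has $\sum_k\|\Pi_ZA_k^{(0)}\Pi_Z\|_F^2>4K_4^2n\dim Z$, add $Z$ to $W$.
3. While some unit vector $z\perp W$ has $\sum_k\|\Pi_WA_k^{(1)}z\|^2>4K_4^2n$, add a maximizing $z$ to $W$.

Return $H_k=W$ for all $k$.

### 3.4 Reading off the pattern

Let $\tilde A_k$ be the seventh copy, and put $\eta=100\sigma\sqrt{d\nu}$. Redefine $G_k,\hat M_k$ from $\Pi_{H_k}\tilde A_k\Pi_{H_k}$, using the threshold $\eta$. For a pair $k,l$, let $\tilde P_k,\tilde P_l$ be the compressions of $\tilde A_k,\tilde A_l$ to $H_k+H_l$. Set
$$
\hat\Omega_{kl}=2G_k^\top\tilde P_l(\tilde P_k+\tilde P_l)^\dagger\tilde P_kG_k\hat M_k^{-1},
$$
where $\dagger$ inverts the eigenvalues of absolute value above $\eta$ and sets the others to zero.

In each layer $k$ with $G_k$ nonempty, start from a single *cell*, with matrix $\hat\Omega=I$ and an empty label. For $l=1,\dots,m$ and each current cell, round $\operatorname{tr}\hat\Omega$ and $\operatorname{tr}(\hat\Omega_{kl}\hat\Omega)$ to integers $r$ and $r'$.

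- If $r'=r$, add $l$ to the label.
- If $r'=0$, leave the cell unchanged.
- Otherwise split it into $\hat\Omega_{kl}\hat\Omega$, with $l$ added to the label, and $(I-\hat\Omega_{kl})\hat\Omega$, with the old label.

The final labels form $\hat{\mathcal S}$. Write $\hat\Omega_{k,S}$ for the matrix labelled $S$ in layer $k$, and $\hat d_S$ for its rounded trace.

### 3.5 Refitting step

With the last copy $A_k'$, put
$$
\Phi_S=\frac1{|S|}\sum_{k\in S}G_k\hat\Omega_{k,S}G_k^\top A_k',\qquad
\bar\Pi_S=\frac1{|S|}\sum_{k\in S}G_kG_k^\top .
$$
Let $\hat V$ hold the $\hat d_S$ leading right singular vectors of $\Phi_S$. The estimator $\hat F_S$ is the symmetric part of
$$
\hat V(\hat V^\top\bar\Pi_S\hat V)^{-1}(\hat V^\top\Phi_S\hat V)\hat V^\top .
$$
If any step is undefined, the output is arbitrary. With Section 3.2, the procedure uses a number of matrix operations polynomial in $n$, $m$ and $|\mathcal T|$.

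## 4 Theoretical guarantees

### 4.1 Notation

Let $\lambda_S$ be the smallest absolute value of a nonzero eigenvalue of $F_S$. The *effective number of layers* of $S$ is
$$
N(S)=\max_{T\in\mathcal T}\frac{|S\cap T|^2}{|T|},\qquad 1\le N(S)\le|S| .
$$
Constants $C,C_0,C_1$ depend only on $d$ and $\kappa$, and $C$ may change from line to line. We assume $n\ge3$.

We say that *oracle recovery* holds if $\hat{\mathcal S}=\mathcal S$, each $\hat F_S$ has the same numbers of positive and negative eigenvalues as $F_S$, and
$$
\|\hat F_S-F_S\|\le C\sigma\sqrt{n/|S|}\qquad\text{for every }S\in\mathcal S. \tag{3}
$$
This is the rate obtained by an oracle that knows $S$ and all the other components, subtracts them, and averages the layers in $S$.

### 4.2 Main results

**Theorem 1.** Suppose Assumption 1 holds and $m\log n\le n$. There is a constant $C_0$ such that the estimator using Section 3.2 achieves oracle recovery with probability at least $1-Ce^{-n/m}$ in each of the following cases.

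(a) $p=1$, every $S\in\mathcal S$ has $\lambda_S\ge C_0\sigma\sqrt n\,N(S)^{-1/2}$, and every negative $\gamma_j$ is at most $-C_0\sigma\sqrt n$.

(b) $p=2$, and every $S\in\mathcal S$ has $\lambda_S\ge C_0\sigma\sqrt n\,N(S)^{-1/4}$.

No upper bound on the eigenvalues is needed. Each dimension has its own threshold, which does not depend on the strength of the dimensions sharing its layers.

**Remark 1.** Let $\mathcal T$ consist of $[m]$ and all nonempty sets of size at most $L$. For $|S|=s$, the effective number of layers is then
$$
N_L(s)=\max\{s^2/m,\ \min(s,L)\},
$$
and the running time is $m^L\operatorname{poly}(n)$. Taking $L=1$ gives the last column of the table. Taking $L=m$ in case (a) gives the threshold $\sigma\sqrt{n/s}$.

**Remark 2.** In Example 2, let $\mathcal T$ be all intervals, so that $N(S)=|S|$. Case (a) finds the exact birth and death time of every dimension in polynomial time. The requirement on an assortative dimension depends only on its lifetime, and no spacing between change points is needed.

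The next result removes the sign restriction at the statistical threshold. It covers the range of $m$ studied by MacDonald et al. (2022).

**Theorem 2.** Suppose Assumption 1 holds, $m^2\le n$, and $\lambda_S\ge C_0\sigma\sqrt{n/|S|}$ for every $S\in\mathcal S$. Then the estimator using Section 3.3 achieves oracle recovery with probability at least $1-Ce^{-n/m}$.

For the lower bounds, let $\mathbb P_0$ be the law of the data when $\mathcal S=\emptyset$. Call a prior on the parameters *$(L,\delta)$-hidden* if the resulting law $\mathbb P_1$ of the data satisfies
$$
|\mathbb E_1f-\mathbb E_0f|\le\delta\operatorname{var}_0(f)^{1/2}
$$
for every polynomial $f$ of degree at most $L$ in the edge weights. When $L=\infty$, we require this for all $f\in L^2(\mathbb P_0)$.

**Theorem 3.** There is a universal $c>0$ such that the following holds for $0<\delta\le1$. Both priors below satisfy Assumption 1 with $d=1$ and $\kappa=2$. All their sharing sets have size $s$, and all their eigenvalues have absolute value $\lambda$.

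(a) If $1\le L\le\infty$ and $\lambda\le c\delta\sigma\sqrt{n/N_L(s)}$, there is an $(L,\delta)$-hidden prior with one assortative dimension.

(b) If $s\le m/4$, $L<\infty$ and $\lambda\le c\delta\sigma\sqrt{n/L}\,N_1(s)^{-1/4}$, there is an $(L,\delta)$-hidden prior with two dimensions of each sign.

**Remark 3.** With $L=\infty$, part (a) bounds the total variation distance by $\delta/2$. Below a constant multiple of $\sigma\sqrt{n/s}$, therefore, no method can reliably tell whether $\mathcal S$ is empty. For finite $L$, part (a) matches Remark 1 up to a constant for every $L$, $s$ and $m$. Part (b) matches Theorem 1(b), with $\mathcal T$ the singletons and $[m]$, up to a factor of order $\sqrt L$.

**Remark 4.** The range of $m$ in Theorem 1 has the right order. Suppose a rank-one component is known, and we test $S=[m]$ against $S=[m]\setminus\{k\}$ with $k$ uniform. The chi-squared divergence is $(e^{\lambda^2/(2\sigma^2)}-1)/m$. Exact recovery at $\lambda\asymp\sigma\sqrt{n/m}$ thus requires $m\log m=O(n)$.

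## 5 Discussion

For assortative dimensions, not knowing which layers share them costs only a constant factor in signal strength and in estimation error. The remaining cost is computational, and Theorems 1 and 3 quantify it for each search size and degree.

Several questions remain. For weak dimensions of both signs and $m\gg\sqrt n$, we only place the statistical threshold between $\sigma\sqrt n\,s^{-1/2}$ and $\sigma\sqrt n\,s^{-1/4}$. The low-degree bounds are evidence of hardness and do not rule out all polynomial-time algorithms. Our constants are not optimized, and every dimension must lie above its threshold. Finally, the proofs use Gaussian weights with known variance and observed diagonals. Binary edges would need a substitute for the independent copies.

## Appendix: Technical proofs

We use the following standard facts (Davidson and Szarek, 2001; Vershynin, 2018).

- The compression of a GOE matrix $E$ to a fixed $D$-dimensional subspace is GOE. Its norm exceeds $2\sqrt D+2\sqrt t$ with probability at most $2e^{-t}$. Also, $a^\top Eb$ is Gaussian with variance at most $2\|a\|^2\|b\|^2$.
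- The unit ball of a $q$-dimensional normed space has a $1/4$-net of size at most $9^q$. The norm of a bilinear map is at most twice its maximum over two such nets.
- Bernstein's inequality: a sum of independent centered variables with subexponential norms at most $\rho_k$ is $O(\sqrt t\|\rho\|_2+t\|\rho\|_\infty)$ with probability at least $1-2e^{-t}$.

### A.1 Proof of Proposition 1

Let $X$ hold the directions present in layer $k$ or $l$. Then $P_k=X\Lambda_kX^\top$ and $P_l=X\Lambda_lX^\top$ for diagonal matrices $\Lambda_k,\Lambda_l$ whose sum is invertible. Since $X$ has full column rank, $X^\top(P_k+P_l)^+X=(\Lambda_k+\Lambda_l)^{-1}$. This gives (1).

Multiply (1) on the right by $P_k^+$. The result maps each $x_j$ of layer $k$ to $1\{l\in S_j\}x_j$. As $l$ varies, the joint eigenvalues of these maps on $\operatorname{col}(P_k)$ identify the sets $S\ni k$. Applying the corresponding spectral projections to $P_k$ gives the $F_S$. ∎

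### A.2 Proof of Theorem 1

Lemmas 1 and 2 control the mean and the noise of the capped layers. Lemma 3 analyzes one reduction step, and Lemma 4 iterates it. Lemmas 5 and 6 turn the resulting subspaces into oracle recovery. Each step uses fresh copies, so we condition on all earlier steps.

Put $\epsilon=1/(24\kappa\sqrt d)$. A subspace $H$ *$a$-covers* a layer if $\operatorname{dist}(x_j,H)\le a$ for all of its directions. Note that $\nu\ge1$ and $m\le e^\nu$.

To include compressed layers, Lemmas 1–3 allow any layer of the form $P=\sum_j\gamma_jx_jx_j^\top$, where $X=(x_j)$ has at most $d$ columns, $\|x_j\|\le1$, and the smallest singular value of $X$ is at least $1/(2\kappa)$. The columns $w_j$ of $X(X^\top X)^{-1}$ satisfy
$$
\|w_j\|\le2\kappa,\qquad x_j^\top w_j=1,\qquad Pw_j=\gamma_jx_j .
$$
If $H$ $3\epsilon$-covers the layer, then $\|(I-\Pi_H)X\|\le1/(8\kappa)$. Hence
$$
\|y\|\le2\|\Pi_Hy\|\qquad\text{for }y\in\operatorname{col}(P). \tag{4}
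$$

Suppose also that $\|\Pi_H(A-P)\Pi_H\|\le t$. Let $G$ hold the eigenvectors of $\Pi_HA\Pi_H$ with eigenvalues above $t$ in absolute value. By Weyl's inequality, $G$ has at most $d$ columns. For $\Pi'=\Pi_H-GG^\top$, (4) gives $\|P\Pi'\|\le2\|\Pi_HP\Pi'\|\le4t$. Since $\gamma_j\Pi'x_j=\Pi'Pw_j$,
$$
\operatorname{dist}(x_j,\operatorname{col}G)\le\operatorname{dist}(x_j,H)+8\kappa t/|\gamma_j| . \tag{5}
$$

**Lemma 1.** In the reduction step, suppose $H$ $\epsilon$-covers the layer $P$ and $\|\Pi_H(A^{(0)}-P)\Pi_H\|\le\tau/10$. Let $R=P-PG\Theta G^\top P$. Then $R$ has rank at most $d$, $\|R\|\le23\tau$, and $\|PG\Theta\|\le7$. Moreover, the inequality
$$
R^p\succeq(10\kappa)^{-2}\min(|\gamma_j|,\tau)^p\,x_jx_j^\top \tag{6}
$$
holds for every direction of the layer when $p=2$. It also holds when $p=1$, provided every negative $\gamma_j$ is below $-20\kappa^2\tau$.

*Proof.* Let $M=G^\top PG$. Then $\|M-\hat M\|\le\tau/10$ and $\|M^{-1}\|\le10/(9\tau)$. Define
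$$
B=PGM^{-1},\qquad Q=P-BMB^\top,\qquad\Gamma=M-M\Theta M .
$$
Thus $R=Q+B\Gamma B^\top$, $G^\top B=I$ and $QG=0$. The columns of $B$, $Q$ and $R$ lie in $\operatorname{col}(P)$.

We have $\|\Pi'PG\|\le\tau/10$ and $\|\Pi'P\Pi'\|\le1.1\tau$. Also,
$$
\Pi_HB=G+\Pi'PGM^{-1},\qquad \Pi_HQ\Pi_H=\Pi'P\Pi'-\Pi'PGM^{-1}G^\top P\Pi' .
$$
Applying (4) once to $B$ and twice to $Q$ gives $\|B\|\le3$ and $\|Q\|\le5\tau$.

For $U=\hat M^{-1}M$, we have $\|U-I\|\le0.1$ and $\Gamma=(\hat M-M)U+\tau U^\top U$. Therefore
$$
(\tau/2)I\preceq\Gamma\preceq2\tau I .
$$
This gives the bound on $R$. The identity $PG\Theta=BU^\top(I-\tau\hat M^{-1})$ gives the bound on $PG\Theta$.

Since $P=Q+PGB^\top$ and $Pw_j=\gamma_jx_j$, every vector $z$ satisfies
$$
|x_j^\top z|\le|w_j^\top Qz|/|\gamma_j|+\|B^\top z\| . \tag{7}
$$
Now $G^\top Rz=\Gamma B^\top z$, so $\|B^\top z\|\le2\|Rz\|/\tau$. Further, $Qz=Rz-BG^\top Rz$, so $\|Qz\|\le4\|Rz\|$. Substituting in (7) proves (6) for $p=2$.

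For $p=1$, let $q$ be the number of negative $\gamma_j$. This is also the number of negative eigenvalues of $P$. Every nonzero $w$ in the span of the corresponding $w_j$ has $w^\top Pw<-5\tau\|w\|^2$. Hence $BMB^\top=P-Q$ is negative definite on that span, and $M$ has at least $q$ negative eigenvalues.

The matrix $P$ is congruent to the direct sum of $M$ and its Schur complement, which is the restriction of $Q$ to $\operatorname{col}(G)^\perp$. Thus $M$ accounts for all the negative eigenvalues, and $Q\succeq0$. Finally,
$$
w_j^\top Qw_j=\gamma_j-\gamma_j^2x_j^\top GM^{-1}G^\top x_j\le|\gamma_j|+2\gamma_j^2/\tau .
$$
The Cauchy–Schwarz inequality for $Q$, applied in (7), gives
$$
(x_j^\top z)^2\le2\Big(\frac1{|\gamma_j|}+\frac2\tau\Big)z^\top Qz+2\|B^\top z\|^2\le\frac{6\,z^\top Rz}{\min(|\gamma_j|,\tau)} .\qquad∎
$$

**Lemma 2.** Condition on the $A_k^{(0)}$, and suppose the first two hypotheses of Lemma 1 hold in every layer. With probability at least $1-Ce^{-10n_0}$,
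$$
\Big\|\sum_{k\in T}(\hat R_k^{[p]}-R_k^p)\Big\|\le C_1\theta_T\qquad\text{for all }T\subseteq[m].
$$

*Proof.* Dropping the index $k$, the error $\Xi=\hat R-R$ is
$$
\Xi=E^{(1)}(I-G\Theta G^\top P)-PG\Theta G^\top E^{(2)}-E^{(1)}G\Theta G^\top E^{(2)}. \tag{8}
$$
Consider $a^\top\Xi b$ for fixed $a,b$. By Lemma 1, the first two terms give a centered Gaussian with variance at most $C\|a\|^2\|b\|^2$. The third is a sum of at most $d$ terms, each a product of two independent centered Gaussians with a coefficient of absolute value at most $2/\tau$. Its subexponential norm is at most $C\|a\|\|b\|/\tau$.

For fixed $T$ and fixed vectors $a_k,b_k$, put $\rho=(\|a_k\|\|b_k\|)_{k\in T}$. Since $\tau\ge1$, Bernstein's inequality gives, with probability at least $1-4e^{-20n_0}$,
$$
\Big|\sum_{k\in T}a_k^\top\Xi_kb_k\Big|\le C\Big(\sqrt{n_0}\,\|\rho\|_2+\frac{n_0}{\tau}\|\rho\|_\infty\Big). \tag{9}
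$$

Fix $u,v$ of norm at most 1. For $p=1$, take $a_k=u$ and $b_k=v$ in (9).

For $p=2$, write
$$
u^\top(\hat R_k\hat R_k'-R_k^2)v=(\hat R_k^\top u)^\top\Xi_k'v+u^\top\Xi_k(R_kv).
$$
Let $h_k=\|G_k^\top E_k^{(1)}u\|$. Except with probability $Cme^{-20n_0}$, all the matrices $E_k^{(1)},E_k^{(2)}$ have norm at most $C\sqrt{n_0}$, and $\sum_kh_k^2\le C(md+n_0)\le Cn_0$. Since $\tau\le100\sqrt{n_0}$, (8) then gives $\|\hat R_k^\top u\|\le C\sqrt{n_0}(1+h_k/\tau)$.

Condition on copies 1 and 2, and apply (9) to the $\Xi_k'$. Here
$$
\|\rho\|_2\le C\big(\sqrt{n_0|T|}+n_0/\tau\big),\qquad\|\rho\|_\infty\le Cn_0/\tau .
$$
So the first terms sum to at most $C(n_0|T|^{1/2}+n_0^2/\tau^2)$ in absolute value. The second terms obey the same bound by (9), because $\|R_kv\|\le C\sqrt{n_0}$.

A union bound over the $2^m\le2^{n_0}$ sets $T$ and at most $81^{n_0}$ pairs of net points completes the proof. ∎

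Set $K_2=56\kappa/\epsilon$.

**Lemma 3.** There are constants $K_1,K_3$ with the following property. In the units of the reduction step, suppose that:

- every $H_k$ $\epsilon$-covers layer $k$;
- $|\gamma_j|\ge K_3\sqrt{n_0}\,N(S_j)^{-1/(2p)}$ for all $j$;
- if $p=1$, every negative $\gamma_j$ is at most $-K_3\sqrt{n_0}$.

Then, with probability at least $1-Cme^{-10D}$, we have $\dim W\le mD/(4n_0)$ and $\dim H_k'\le d+D/4$. Moreover, for $k\in S_j$,
$$
\operatorname{dist}(x_j,H_k')\le
\begin{cases}\epsilon/2,&|\gamma_j|\le K_2\tau,\\ \operatorname{dist}(x_j,H_k)+8\kappa\tau/|\gamma_j|,&|\gamma_j|>K_2\tau.\end{cases}
$$

*Proof.* The noise condition of Lemma 1 holds in all layers except with probability $2me^{-16D}$. Work on this event and that of Lemma 2. Take $K_1\ge2C_1$ and $K_3>2000\kappa^2$. Then (6) holds, and each $R_k^p$ is positive semidefinite.

Every vector added to $W$ has $\sum_{k=1}^mz^\top R_k^pz\ge K_1(n_0/\tau)^p/2$. These vectors are orthonormal, and $\sum_k\operatorname{tr}R_k^p\le md(23\tau)^p$. Hence
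$$
\dim W\le\frac{2md}{K_1}\Big(\frac{23\tau^2}{n_0}\Big)^p\le\frac{mD}{4n_0}
$$
for large $K_1$, because $\tau^2=10^4D$ and $D\le n_0$.

Suppose $|\gamma_j|\le K_2\tau$, and let $T$ attain $N(S_j)$. If $K_3\ge K_2$, then
$$
(n_0/\tau)^p\le(K_2n_0/|\gamma_j|)^p\le n_0^{p/2}N(S_j)^{1/2}\le n_0^{p/2}|T|^{1/2}.
$$
If $x_j\notin W$, apply the stopping rule to the unit vector $z$ along $(I-\Pi_W)x_j$. Together with (6), this gives
$$
(10\kappa)^{-2}(|\gamma_j|/K_2)^p\,|S_j\cap T|\operatorname{dist}(x_j,W)^2
\le\sum_{k\in T}z^\top R_k^pz\le4K_1n_0^{p/2}|T|^{1/2}.
$$
By assumption, $|\gamma_j|^p|S_j\cap T|\ge K_3^pn_0^{p/2}|T|^{1/2}$. Thus $\operatorname{dist}(x_j,W)\le\epsilon/2$ for large $K_3$. The case $|\gamma_j|>K_2\tau$ is (5). ∎

**Lemma 4.** Under the conditions of Theorem 1, with probability at least $1-Ce^{-\nu}$, each final $H_k$ has dimension at most $4d\nu$ and $2\epsilon$-covers layer $k$.

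*Proof.* Lemma 3 applies to the first step when $C_0$ is large. It gives $\dim\mathcal A\le(d+1)m$ and $\operatorname{dist}(x_j,\mathcal A)\le\epsilon$ for all $j$. The compressed layers have directions $\Pi_{\mathcal A}x_j$ and the same coefficients $\gamma_j$. In each layer, the matrix of these directions has smallest singular value at least $1/(2\kappa)$.

There are at most $\log_2m\le2\nu$ later steps. Their copies have variance $\sigma_0^2\le120\nu\sigma^2$, and their ambient dimension is at most $n_0=(d+1)m$. So $\sigma_0^2n_0\le C\sigma^2n$: the smaller ambient space pays for the extra copies. The signal conditions of Lemma 3 therefore still hold. Since $D\ge4d$, each step halves the dimension bound.

It remains to check inductively that the subspaces $\epsilon$-cover the compressed layers. The distances start at zero, and $\tau$ falls by a factor $\sqrt2$ at each step. For a given $j$, the steps with $|\gamma_j|\le K_2\tau$ come first, and each leaves a distance of at most $\epsilon/2$. The other steps add at most
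$$
\frac{8\kappa}{K_2(1-2^{-1/2})}\le\epsilon/2
$$
in total. Adding $\operatorname{dist}(x_j,\mathcal A)$ gives $2\epsilon$.

Finally, $D\ge\nu$ at every step, so the failure probabilities sum to at most $Ce^{-\nu}$. ∎

The last two lemmas use only Assumption 1 and the following conditions, with $C_0$ large:
$$
\dim H_k\le101d\nu,\qquad H_k\ \text{$2\epsilon$-covers layer }k,\qquad\lambda_S\ge C_0\sigma\sqrt{n/|S|}. \tag{10}
$$

**Lemma 5.** Under (10), with probability at least $1-2e^{-\nu}$, the labels in each layer $k$ are exactly the sets $S\in\mathcal S$ containing $k$, and $\hat d_S=d_S$. Moreover, $\operatorname{col}(G_k)$ $3\epsilon$-covers layer $k$, and
$$
\|\hat\Omega_{k,S}G_k^\top P_k-G_k^\top F_S\|\le C\eta . \tag{11}
$$

*Proof.* Except with probability $2m^2e^{-3\nu}$, the noise of $\tilde A_k$ compressed to $H_k+H_l$ has norm at most $\eta$ for all $k,l$. Let $\lambda=\min_S\lambda_S$. By (10), $\eta/\lambda\le C/C_0$ is as small as we need.

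The nonzero eigenvalues of $\Pi_{H_k}P_k\Pi_{H_k}$ have absolute value at least $\lambda/(4\kappa^2)$. So $G_k$ has exactly $\operatorname{rank}P_k$ columns, and $\|\hat M_k^{-1}\|\le C/\lambda$. The covering claim follows from (5).

*Stability of (1).* Let $X$ hold the directions of layers $k$ and $l$, projected onto $H_k+H_l$. Its smallest singular value is at least $1/(2\kappa)$. Put $\alpha=X\operatorname{diag}(a_j)X^+$, where $a_j$ is $0$, $1/2$ or $1$ according as $j$ is present in $k$ only, in both layers, or in $l$ only. Then $\|\alpha\|\le C$.

Let $\Sigma$ be the compression of $P_k+P_l$. The compressions of $P_l$ and $P_k$ are $\alpha\Sigma$ and $\Sigma(I-\alpha)^\top$. With $\tilde\Sigma=\tilde P_k+\tilde P_l$, we therefore have, in operator norm,
$$
\tilde P_l=\alpha\tilde\Sigma+O(\eta),\qquad\tilde P_k=\tilde\Sigma(I-\alpha)^\top+O(\eta).
$$
Also $\|\tilde\Sigma^\dagger\|\le1/\eta$, $\|\tilde\Sigma\tilde\Sigma^\dagger\|\le1$ and $\|\tilde\Sigma\tilde\Sigma^\dagger\tilde\Sigma-\Sigma\|\le3\eta$. Expanding the product gives
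$$
2\tilde P_l\tilde\Sigma^\dagger\tilde P_k=2\alpha\Sigma(I-\alpha)^\top+O(\eta). \tag{12}
$$
The main term is the compression of $\sum_{S\ni k,l}F_S$.

*Cells.* Write $P_k=X_k\Lambda X_k^\top$ using only the directions of layer $k$. The matrix $Y=G_k^\top X_k$ is square, with $\|Y\|,\|Y^{-1}\|\le C$. Put
$$
M=Y\Lambda Y^\top,\qquad\Omega_{kl}=Y\operatorname{diag}(1\{l\in S_j\})Y^{-1}.
$$
By (12) and $\|M-\hat M_k\|\le\eta$, we have $\hat\Omega_{kl}-\Omega_{kl}=\Delta_l\hat M_k^{-1}$ with $\|\Delta_l\|\le C\eta$. Hence each factor $\hat\Omega_{kl}$ or $I-\hat\Omega_{kl}$ and its exact counterpart satisfy
$$
\|\hat\Omega-\Omega\|\le C\eta/\lambda,\qquad\|(\hat\Omega-\Omega)M\|\le C\eta . \tag{13}
$$
Every product $\Omega$ of exact factors has norm at most $\|Y\|\|Y^{-1}\|$ and satisfies $\Omega M=M\Omega^\top$. The identity
$$
\hat\Omega_1\cdots\hat\Omega_r-\Omega_1\cdots\Omega_r=\sum_i\hat\Omega_1\cdots\hat\Omega_{i-1}(\hat\Omega_i-\Omega_i)\Omega_{i+1}\cdots\Omega_r
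$$
therefore extends (13) to products of at most $d$ factors. In particular, their traces are rounded correctly.

The trace of an exact product counts the dimensions in its cell. A factor is added to a cell only at a split, which strictly lowers this count. By induction on $l$, every product examined has at most $d$ factors, and every decision is correct.

The final cells thus correspond to $\Omega_{k,S}=Y\operatorname{diag}(1\{S_j=S\})Y^{-1}$, for which $\Omega_{k,S}G_k^\top P_k=G_k^\top F_S$. Since $G_k^\top P_k=MY^{-\top}X_k^\top$, (13) gives (11). ∎

**Lemma 6.** Under (10), oracle recovery holds with probability at least $1-Ce^{-\nu}$.

*Proof.* Condition on the event of Lemma 5. For $u,v$ of norm at most 1, the noise in $u^\top\Phi_Sv$ is Gaussian with variance at most $C\sigma^2/|S|$. There are at most $dm$ sets $S$, and $\eta\le C\sigma\sqrt{n/|S|}$. A net argument and (11) give, with probability at least $1-Ce^{-n}$,
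$$
\|\Phi_S-\bar\Pi_SF_S\|\le\delta_S:=C\sigma\sqrt{n/|S|}\qquad\text{for all }S\in\mathcal S .
$$

Drop the index $S$, and put $\hat\Pi=\hat V\hat V^\top$. The covering property gives $\|(I-\bar\Pi)y\|\le\|y\|/8$ for $y\in\operatorname{col}(F)$. Since $\|\Phi(I-\hat\Pi)\|\le\delta$, it follows that $\|F(I-\hat\Pi)\|\le3\delta$.

Take $C_0$ so large that $\lambda_S\ge24\delta$. The sine of the largest angle between $\operatorname{col}(\hat V)$ and $\operatorname{col}(F)$ is then at most $1/8$. Hence $\hat V^\top\bar\Pi\hat V\succeq(3/4)I$. Also,
$$
\|\hat V^\top\Phi\hat V-(\hat V^\top\bar\Pi\hat V)(\hat V^\top F\hat V)\|\le4\delta .
$$
So $\|\hat F-\hat\Pi F\hat\Pi\|\le6\delta$, and $\|\hat F-F\|\le12\delta$. This is (3). Since $\operatorname{rank}\hat F\le d_S$ and $12\delta<\lambda_S$, Weyl's inequality gives the claim about the signs of the eigenvalues. ∎

Because $1\le N(S)\le|S|$, Lemma 4 supplies (10) in both cases of Theorem 1. Lemma 6 completes the proof. ∎

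### A.3 Proof of Theorem 2

Here $m\le\nu$ and $m\log n\le n$. By Lemma 6, it suffices to show that $\dim W\le101dm$ and that $W$ $\epsilon$-covers every layer. We work at noise level 1. The noise bounds below hold together with probability at least $1-Ce^{-n}$, for a large constant $K_4\ge1$.

*Step 1.* All $\|E_k^{(0)}\|\le5\sqrt n$, so initially $\|P_k(I-\Pi_W)\|\le10\sqrt n$. The residual energy
$$
\mathcal E(W)=\sum_k\|P_k(I-\Pi_W)\|_F^2
$$
is therefore at most $100dmn$, and $\dim W\le dm$.

*Step 2.* Fix $n\times r$ matrices $U,V$ of norm at most 1. The quantity $(\sum_k\|U^\top E_k^{(0)}V\|_F^2)^{1/2}$ has mean at most $r\sqrt{2m}$, and it is $\sqrt2$-Lipschitz in the underlying standard Gaussians. Gaussian concentration and operator norm nets of size $9^{nr}$ bound it uniformly by $C(r\sqrt m+\sqrt{nr})$. For $r\le dm$, we have $mr\le dn$. Hence
$$
\sum_k\|\Pi_ZE_k^{(0)}\Pi_Z\|_F^2\le K_4^2n\dim Z\qquad\text{whenever }\dim Z\le dm .
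$$
Each addition in Step 2 thus lowers $\mathcal E$ by at least $n\dim Z$. At the end of this step,
$$
\sum_k\|\Pi_ZP_k\Pi_Z\|_F^2\le9K_4^2n\dim Z\qquad(Z\perp W,\ \dim Z\le dm). \tag{14}
$$
This remains true as $W$ grows.

*Step 3.* Now $W$ depends on the noise being examined. We handle this by Gaussian conditioning, as in the analysis of adaptive matrix queries (Simchowitz et al., 2018).

Let $v_1,v_2,\dots$ list an orthonormal basis of the space from Step 2, followed by the vectors added in Step 3. Truncate the list at length $101dm+1$. Each $v_i$ depends on the $E_k^{(1)}$ only through the earlier products $E_k^{(1)}v_h$, $h<i$. By induction and orthogonal invariance, given these products, the compressions of the $E_k^{(1)}$ to $\{v_1,\dots,v_{i-1}\}^\perp$ are independent GOE matrices.

Thus the projection of $E_k^{(1)}v_i$ onto $\{v_1,\dots,v_i\}^\perp$ is conditionally a standard Gaussian vector in that space. Add an independent standard Gaussian in the span of $v_1,\dots,v_i$, and call the result $\zeta_{ki}$. If the list ends early, complete the array with independent vectors.

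The $\zeta_{ki}$ are independent $\mathcal N(0,I_n)$ vectors, and there are at most $102dm^2\le102dn$ of them. The matrix they form has norm at most $K_4\sqrt n$. At every stage of the list, each unit $z\perp W$ therefore satisfies
$$
\sum_k\|\Pi_WE_k^{(1)}z\|^2=\sum_k\sum_{i\le\dim W}(z^\top\zeta_{ki})^2\le K_4^2n .
$$
So each addition lowers $\mathcal E$ by at least $n$. Steps 2 and 3 together add at most $100dm$ dimensions, and the truncation is never reached. At the end,
$$
\sum_k\|\Pi_WP_kz\|^2\le9K_4^2n\qquad(z\perp W,\ \|z\|=1). \tag{15}
$$

*No direction is missed.* Let $\mathcal B=\{j:\operatorname{dist}(x_j,W)>\epsilon\}$. Let $Z$ be spanned by the vectors $(I-\Pi_W)x_j$ for $j\in\mathcal B$. Then $\dim Z\le|\mathcal B|\le dm$, and $W+Z$ $\epsilon$-covers every layer. By (14), (15), (4) and Assumption 1,
$$
18K_4^2n|\mathcal B|\ge\sum_k\|\Pi_{W+Z}P_k\Pi_Z\|_F^2
\ge\frac1{4\kappa^2}\sum_j|S_j|\gamma_j^2\|\Pi_Zx_j\|^2
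\ge\frac{\epsilon^2C_0^2}{32\kappa^2}\,n|\mathcal B| .
$$
The last step uses $|S_j|\gamma_j^2\ge C_0^2n/8$ in the rescaled units. For large $C_0$, this forces $\mathcal B=\emptyset$. ∎

### A.4 Proof of Theorem 3

Let $\mathcal L^{\le L}$ be the projection of $d\mathbb P_1/d\mathbb P_0$ onto the polynomials of degree at most $L$ in $L^2(\mathbb P_0)$. For additive Gaussian noise, Kunisky et al. (2019, Theorem 2.6, and Proposition 2.5 for $L=\infty$) give
$$
\|\mathcal L^{\le L}\|^2=\sum_{i=0}^L\frac{\mathbb E\xi^i}{i!},\qquad
\xi=\frac1{2\sigma^2}\sum_k\operatorname{tr}(P_kP_k'),
$$
where $P,P'$ are independent draws from the prior. By the Cauchy–Schwarz inequality, the prior is $(L,\delta)$-hidden if this sum is at most $1+\delta^2$. It is enough to bound each term with $i\ge1$ by $(\delta^2/2)^i$.

Fix $s$ disjoint blocks of $b=\lfloor m/s\rfloor\ge m/(2s)$ layers. For independent uniform unit vectors $u,u'$, we use
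$$
\mathbb E(u^\top u')^{2i}\le(2i-1)!!/n^i\le2^ii!/n^i .
$$

(a) Let $S$ contain one uniformly chosen layer from each block, and put $F_S=\lambda uu^\top$. Then $\xi=\lambda^2(u^\top u')^2O/(2\sigma^2)$, where $O=|S\cap S'|$ is binomial with mean $\mu=s/b\le2s^2/m$.

The inequality $\mathbb EO^i\le\mu\,\mathbb E(O+1)^{i-1}$ gives $(\mathbb EO^i)^{1/i}\le\mu+i$ by induction. Also $O\le s$. So for $i\le L$, we have $\mathbb EO^i\le\{3N_L(s)\}^i$. The $i$th term is at most $\{3\lambda^2N_L(s)/(\sigma^2n)\}^i$, as required.

(b) Let $U$ be a uniformly random $n\times2$ matrix with orthonormal columns. For $a=0,\dots,3$, put
$$
x_a=U(\cos(a\pi/4),\sin(a\pi/4))^\top,\qquad F_{S_a}=(-1)^a\lambda x_ax_a^\top .
$$
Independently in each block, assign four distinct random layers to $S_0,\dots,S_3$. Distinct directions have inner product at most $2^{-1/2}$ in absolute value, so Assumption 1 holds with $\kappa=2$. The four matrices $F_{S_a}$ sum to zero.

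Condition on $U,U'$, and put $\rho=\|U^\top U'\|_F^2$. The contributions of the blocks to $\lambda^{-2}\sum_k\operatorname{tr}(P_kP_k')$ are independent and centered. Each is at most $4\rho$ in absolute value, and is nonzero with probability at most $16/b$. By Bernstein's inequality, for $i\le L$ the $L^i$ norm of their sum is at most
$$
C\rho\big(\sqrt{is/b}+i\big)\le C\rho LN_1(s)^{1/2},
$$
with $C$ universal. Minkowski's inequality gives $\mathbb E\rho^i\le8^ii!/n^i$. The $i$th term is therefore at most $\{C\lambda^2LN_1(s)^{1/2}/(\sigma^2n)\}^i$, which completes the proof. ∎
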